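\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\begin{document}

\title{On Privacy Mechanism Design Under an $\alpha$-Lift Constraint When the Leakage Matrix Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who sees useful data $Y$, but not the correlated private data $X$, wants a release $U$ with large $\chi^2(Y;U)$ and with $\alpha$-lift at most $e^\epsilon$ at every output. For a known invertible leakage matrix, the optimum at small $\epsilon$ is of order $\epsilon\sigma^2$, where $1/\sigma$ is the least singular value of the normalized matrix. We determine how much of this utility survives when the matrix is unknown. The agent knows the prior of $X$ and holds $N$ labeled samples that stay hidden from the adversary, and the constraint must hold exactly for every matrix. We fix the alphabets and $\alpha\in(1,\infty)$, take $\epsilon\leq1$, and evaluate utility at joint distributions bounded away from zero. For invertible matrices and $N>|\mathcal X|$, the best utility is of order
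$\min\{1,\epsilon\sigma^2,\epsilon N^2,\epsilon N\log(e+1/(\epsilon N))\}$.
When $\epsilon\sigma^2\leq1$, one mechanism comes within any fixed relative error of the known-matrix optimum with $O(\sigma+\sigma^2/\log(e/(\epsilon\sigma^2)))$ samples, and this order is necessary. Thus, as $\epsilon\to0$, order $\sigma$ samples suffice, although order $\sigma^2$ are needed even to tell the matrix from a singular one. For a binary symmetric source and mechanisms tuned to it, the limiting threshold is $\pi\sigma/2$ to within two samples. We also find the order of the optimum for leakage matrices of every shape and rank.
\end{abstract}

\section{Introduction}
In this paper, an agent must produce a release $U$ from useful data $Y$ while protecting private data $X$ that it never sees. Utility is the Pearson $\chi^2$-information between $Y$ and $U$, and the $\alpha$-lift of each output must stay within a budget. Unlike in the usual formulation, the agent is not told how $X$ and $Y$ are related. It has $N$ reference pairs drawn from their joint distribution, and its guarantee must hold whatever the relation is.

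The question is most pressing at high privacy. There, the best design releases a noisy version of the function of $Y$ that is least correlated with $X$, amplified by the reciprocal $\sigma$ of that correlation \cite{strongchi,source}. An error of order $1/\sigma$ in the leakage matrix can then change the leakage by a constant factor. This suggests that about $\sigma^2$ samples are required. We show that far fewer can be enough, and we find how many.

\subsection{Related works}
The $\alpha$-lift originates in \cite{ding}, and a heuristic for its privacy--utility trade-off is given in \cite{zarrabian}. In \cite{strongchi}, a point-wise $\chi^2$ constraint is reduced locally to a singular-vector problem. In \cite{source}, which is our starting point, the $\alpha$-lift problem with $\chi^2$-utility is solved up to $O(\epsilon^{3/2})$ by an exactly feasible binary mechanism. The role of the null space at perfect privacy is studied in \cite{pic,rassouli}. All of these designs take the joint distribution as an input.

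In \cite{diaz}, the distribution is estimated from $N$ samples. Several average leakage measures are shown to be accurate to $O(N^{-1/2})$, and channels are designed to be private throughout a confidence set. This approach is developed for local differential privacy in \cite{lopuhaa} and for point-wise maximal leakage in \cite{grosse}. In \cite{hou}, finite-sample guarantees with a positive tolerance are obtained for fair classifiers that do not see the sensitive attribute. In these works, the learned channel itself must meet the constraint with high probability. Proposition~\ref{prop:plugin} shows that, in our problem, every method of this kind needs order $\sigma^2$ samples to reach utility of order $\epsilon\sigma^2$.

We instead treat the sample as part of the secret randomness of the mechanism. Exact guarantees of this type appear in Bernoulli factories \cite{keane}, in incentive-compatible mechanism design \cite{dughmi}, and in fair regression with an observed sensitive attribute \cite{chzhen}. Our tools also have precedents. Unbiased estimation of polynomials goes back to \cite{halmos}. In \cite{cailow,jiao,wuyang}, it is combined with polynomial approximation to gain a logarithmic factor in the estimation of functionals. Applying Chebyshev polynomials to singular values, and proving converses by polynomial inequalities, are standard in quantum query complexity \cite{gilyen,beals}, where a similar quadratic gain occurs. Our mechanisms are classical.

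\subsection{Contributions}
We show that, under an exact $\alpha$-lift constraint, $N$ secret samples have the effective size
\begin{align}
\Lambda\triangleq NL,\qquad
L\triangleq\min\Bigl\{N,\ \log\Bigl(e+\frac1{\epsilon N}\Bigr)\Bigr\},
\label{Lambda}
\end{align}
with $L=N$ when $\epsilon=0$. The order statements below are for $\epsilon\leq1$ and for fixed alphabets, prior, and $\alpha$. Privacy holds for every leakage matrix, while utility is evaluated at joint distributions whose entries exceed a fixed positive constant.

First, for square leakage matrices and $\epsilon>0$, one mechanism attains a fraction $1-\delta$ of the known-matrix optimum as soon as $\Lambda\geq C_\delta\min\{\sigma^2,1/\epsilon\}$. No mechanism attains a constant fraction with an effective size of smaller order, even if it is tuned to the true matrix (Theorem~\ref{thm:main}). For $\epsilon\sigma^2\leq1$, the required number of samples therefore falls from order $\sigma^2$ to order $\sigma$ as the budget shrinks. The full quadratic saving needs a budget that is exponentially small in $\sigma$. At polynomially small budgets, the saving is at most logarithmic.

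Second, for all sufficiently small $\epsilon$, the singular-vector mechanism designed for a given invertible matrix can be made private for all matrices, with no first-order loss at the given one. For a binary symmetric source, $\pi\sigma/2+2$ samples suffice for this and $\pi\sigma/2-2$ do not (Theorem~\ref{thm:pi}).

Finally, for $N>|\mathcal X|$, we determine the optimal utility up to constant factors for leakage matrices of any shape and rank (Theorem~\ref{thm:general}). The mechanism in that result does not need the prior of $X$ either.

The reason for the gain is as follows. The adversary sees only the channel averaged over the sample, and this average is a polynomial in the unknown distribution. A bounded polynomial of degree $N$ can vary on the scale $1/N$, which is finer than the estimation scale $N^{-1/2}$. Its unbiased estimator is very noisy, but a high-privacy channel is nearly constant and has room for that noise.

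\section{System Model and Problem Formulation}
Let $\mathcal X$ and $\mathcal Y$ have sizes $r\geq2$ and $n\geq2$. Fix $\alpha\in(1,\infty)$ and a public prior $P_X$ with positive entries, and let $0\leq\epsilon\leq1$. We identify a joint distribution with an $r\times n$ matrix $P$ and write $P_Y$ for its $Y$-marginal. Let $\cP$ be the set of all joint distributions with $X$-marginal $P_X$. For $\mu>0$, let $\cP_\mu$ consist of those with all entries at least $\mu$, and assume that it is nonempty.

The letters $c$ and $C$ denote positive constants that depend only on $(r,n,P_X,\alpha,\mu)$ and may change between lines. A subscript $\delta$ marks a further dependence on $\delta$, and $\asymp$ means equality up to such constants. Logarithms are to base $e$. For vectors and $r\times n$ arrays, $\|\cdot\|$ is the Euclidean norm.

Let $\cH$ be the space of functions $h$ on $\mathcal X$ with $\E h(X)=0$, with inner product $\langle h,h'\rangle_X=\E[h(X)h'(X)]$. For a Markov chain $X-Y-U$ and an output $u$ of positive probability, put
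\begin{align*}
h_u(x)\triangleq\frac{P_{X|U}(x|u)}{P_X(x)}-1,\qquad
g_u(y)\triangleq\frac{P_{Y|U}(y|u)}{P_Y(y)}-1.
\end{align*}
The utility is $\chi^2(Y;U)=\sum_uP_U(u)\Var(g_u(Y))$. The $\alpha$-lift of $u$ is $(\E(1+h_u(X))^\alpha)^{1/\alpha}$, so it is at most $e^\epsilon$ exactly when
\begin{align}
h_u\in\cF_\epsilon\triangleq
\bigl\{h\in\cH:\ h\geq-1,\ \E(1+h(X))^\alpha\leq e^{\alpha\epsilon}\bigr\}.
\label{lift}
\end{align}
A channel $P_{U|Y}$ is \emph{feasible under $P$} if \eqref{lift} holds at each of its outputs. We write $V(P,\epsilon)$ for the largest utility of such a channel. This is the optimum studied in \cite{source}, and it is attained \cite[Proposition~1]{source}.

In our problem, the agent also holds a sample $S=((X_j,Y_j))_{j=1}^N$, $N\geq1$, drawn i.i.d.\ from $P$ and independent of $(X,Y)$. An \emph{$N$-sample mechanism} is a kernel $K(u|y,S)$ with a finite output alphabet. Under $P$, it induces the channel
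\begin{align}
P_{U|Y}(u|y)=\sum_SP^{\otimes N}(S)K(u|y,S).
\label{induced}
\end{align}
We call the mechanism \emph{private} if, for every $Q\in\cP$, the channel that it induces under $Q$ is feasible under $Q$. The design problem is
\begin{subequations}\label{problem}
\begin{align}
V_N(P,\epsilon)\triangleq\sup_K\ \ &\chi^2(Y;U)\ \text{ under }P,\\
\text{subject to:}\ \ &K\text{ is a private $N$-sample mechanism}.
\end{align}
\end{subequations}
Clearly $V_N\leq V$. The supremum allows $K$ to be tuned to $P$, which strengthens our converses. The mechanisms in Theorems~\ref{thm:main} and~\ref{thm:general} are not tuned.

\begin{remark}
The adversary may know $P$ and $K$, and the guarantee has no failure probability. However, $S$ must be kept secret, like the noise of any randomized mechanism. The guarantee concerns one release. Reuse of $S$ is discussed in Remark~\ref{rem:reuse}.
\end{remark}

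\begin{remark}
Constraint \eqref{lift} is the R\'enyi constraint $D_\alpha(P_{X|U=u}\|P_X)\leq\alpha\epsilon/(\alpha-1)$; see \cite{source}. Hence all of our results also apply to point-wise R\'enyi-divergence privacy.
\end{remark}

\begin{remark}\label{rem:mix}
Suppose that an index is drawn independently of $(X,Y)$ and released together with the output of the corresponding channel. The result is feasible if each channel is, and its utility is the average of their utilities.
\end{remark}

For any real $r\times n$ array $P$, define $A_P:\mathbb R^n\to\cH$ by
\begin{align*}
(A_Pg)(x)\triangleq\frac1{P_X(x)}\sum_yP(x,y)g(y)-\sum_{x',y}P(x',y)g(y).
\end{align*}
This operator is linear in $P$. For $P\in\cP$, we have $A_Pg=\E[g(Y)|X]-\E g(Y)$ and $h_u=A_Pg_u$. When $P_Y$ is positive, define $\sigma=\sigma(P)\in[1,\infty]$ by
\begin{align}
\frac1\sigma\triangleq\min\bigl\{\|A_P\phi\|_X:\ \E\phi(Y)=0,\ \E\phi(Y)^2=1\bigr\},
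\label{sigma}
\end{align}
and let $\phi_\star$ be a minimizer. We also use the principal inertia decomposition \cite{pic}
\begin{align}
P(x,y)=P_X(x)P_Y(y)\Bigl(1+\sum_{i=1}^{\min\{r,n\}-1}s_i\psi_i(x)\phi_i(y)\Bigr).
\label{pic}
\end{align}
Here $1\geq s_1\geq s_2\geq\dots\geq0$, and the $\psi_i$ and $\phi_i$ are centered and orthonormal under $P_X$ and $P_Y$. Each array $P_X(x)P_Y(y)\psi_i(x)\phi_i(y)$ has zero marginals and norm at most one. If $n>r$, then $\sigma=\infty$. Otherwise $\sigma=1/s_{n-1}$. For an invertible leakage matrix $P_{X|Y}$, $\sigma$ is the quantity $\sigma_{\max}(W)$ of \cite{source}.

The set $\cF_\epsilon$ is compact and convex. Let $\rho_-$ be the radius of the largest centered ball of $\cH$ inside it, and $\rho_+$ the radius of the smallest one containing it. We first record what we need about the known-matrix problem, essentially from \cite{source}.

\begin{proposition}\label{prop:known}
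We have $\rho_\pm\asymp\sqrt\epsilon$, and $\rho_\pm^2=(1+o(1))2\epsilon/(\alpha-1)$ as $\epsilon\to0$. For $\alpha=2$ and small $\epsilon$, $\rho_-=\rho_+$. If $\sigma<\infty$, then $V(P,\epsilon)\leq\rho_+^2\sigma^2$. For $\epsilon>0$ and $P\in\cP_\mu$, $V(P,\epsilon)\asymp\min\{1,\epsilon\sigma^2\}$.
\end{proposition}
\begin{proof}
Let $p_{\min}=\min_xP_X(x)$. Any $h\in\cH$ satisfies $\|h\|_\infty\leq\|h\|_X/\sqrt{p_{\min}}$, and $h\geq-1$ implies $h\leq1/p_{\min}$. The ratio $((1+t)^\alpha-1-\alpha t)/t^2$ extends to a positive continuous function on $[-1,1/p_{\min}]$. It equals $\alpha(\alpha-1)/2$ at zero and is constant when $\alpha=2$. The claims about $\rho_\pm$ follow.

By \eqref{sigma}, $\Var(g_u(Y))\leq\sigma^2\|h_u\|_X^2\leq\sigma^2\rho_+^2$. Also, $\chi^2(Y;U)\leq n-1$ always. Finally, the channel $(1+ut\phi_\star(y))/2$, $u=\pm1$, with $t=\min\{\sqrt\mu,\rho_-\sigma\}$, is feasible and has utility $t^2$.
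\end{proof}

The next result describes the limit of designs that certify a learned channel.

\begin{proposition}\label{prop:plugin}
Let $n\leq r$. Suppose that a rule maps $S$ to a channel $K_S$ and that, for every $Q\in\cP$, $K_S$ is feasible under $Q$ with probability at least $0.9$ when $S\sim Q^{\otimes N}$. Then, under any $P\in\cP_\mu$, the utility of $K_S$ is at most $C\epsilon N$ with probability at least $0.8$.
\end{proposition}
\begin{proof}
Form $Q$ by adding $t=c/\sqrt N$ to every $s_i$ in \eqref{pic}. For small $c$, we have $Q\in\cP$ and
$\chi^2(Q^{\otimes N}\|P^{\otimes N})\leq e^{Nr^2t^2/\mu}-1\leq1/25$.
The two laws of $S$ are then within $0.1$ in total variation. So, under $P$, the channel $K_S$ is feasible under $Q$ with probability at least $0.8$. A fixed channel has the same utility under $P$ and $Q$, because their $Y$-marginals agree. Since $\sigma(Q)\leq1/t$, this utility is at most $\rho_+^2/t^2$.
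\end{proof}

Setting $s_{n-1}$ to zero moves $P$ by at most $1/\sigma$. For $\sigma\geq1/\mu$, the same estimate shows that $c\sigma^2$ samples cannot reliably distinguish $P$ from a rank-deficient distribution.

\section{Main Results}
We build mechanisms from polynomials on the cube $\cC\triangleq[-2,2]^{r\times n}$. Degree always means total degree. We use four classical facts.
\begin{itemize}
\item[(F1)] \emph{Bernstein's lemma} \cite{ransford}. If a polynomial $p$ of degree at most $k$ satisfies $|p|\leq1$ on $[-1,1]$, then $|p(z)|\leq|z+\sqrt{z^2-1}|^k$ for complex $z$, where the branch of modulus at least one is taken.
\item[(F2)] \emph{The Bernstein--Szeg\H{o} inequality} \cite{borwein}. A real trigonometric polynomial $T$ of degree at most $k$ with $|T|\leq1$ satisfies $T'^2+k^2T^2\leq k^2$.
\item[(F3)] \emph{Jackson's theorem} \cite{newman}. An $\ell$-Lipschitz function on $\cC$ is uniformly within $C\ell/k$ of a polynomial of degree at most $k$.
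\item[(F4)] \emph{The two-constants theorem} \cite{ransford}. Let $H$ be entire, with $|H|\leq m$ on $[-R,R]$ and $|H|\leq me^t$ on $|z|\leq R$, where $t\geq0$. Then $|H(z)|\leq me^{2t|z|/R}$ on that disc. This is the theorem for a half-disc, whose arc has harmonic measure $\frac2\pi|\arg\frac{R+z}{R-z}|\leq2|z|/R$ at $z$.
\end{itemize}
For odd $k$, let
\begin{align*}
J_k(x)\triangleq\frac{\sin(k\arcsin x)}x.
\end{align*}
Up to sign, the numerator is the $k$th Chebyshev polynomial. Thus $J_k$ is an even polynomial of degree $k-1$, with $J_k(0)=k$ and $|J_k(x)|\leq\min\{k,1/|x|\}$ on $[-1,1]$.

\begin{lemma}[Bounded unbiased estimation]\label{lem:estimate}
Let $f$ be a real polynomial of degree at most $k\leq N$ with $|f|\leq1$ on $\cC$. There is a real statistic $\hat f(S)$ with $\E\hat f(S)=f(P)$ under every joint distribution $P$, and
$|\hat f(S)|\leq Ce^{Ck^2/N}$ for every $S$. Here $C$ depends only on $r$ and $n$.
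\end{lemma}
\begin{proof}
Let $F$ be the homogeneous polynomial of degree $k$ that agrees with $f$ on arrays whose entries sum to one. We claim that, for every distribution $Q$ and every complex array $H$,
\begin{align}
|F(Q+H)|\leq e^{Ck\|H\|_1},
\label{growth}
\end{align}
where $\|H\|_1$ is the sum of the moduli of the entries. The entries of $Q$ lie in $[0,1]$, away from the endpoints of $[-2,2]$. Applying (F1) to one variable at a time therefore gives $|f(Q+H)|\leq e^{Ck\|H\|_1}$. If $\|H\|_1\leq1/2$ and $t$ is the sum of the entries of $H$, then
\begin{align*}
F(Q+H)=(1+t)^kf\Bigl(Q+\frac{H-tQ}{1+t}\Bigr),
\end{align*}
which gives \eqref{growth}. If $\|H\|_1>1/2$, consider the polynomial $z\mapsto F(Q+zH)$, of degree at most $k$. Its modulus at $z=1$ is at most $(2\|H\|_1)^k$ times its maximum on $|z|=1/(2\|H\|_1)$. This gives \eqref{growth} again.

Let $\mathbf e_j$ be the indicator array of $(X_j,Y_j)$, and let $\widetilde F$ be the symmetric $k$-linear form of $F$. Define $\hat f(S)$ as the average of $\widetilde F(\mathbf e_{j_1},\dots,\mathbf e_{j_k})$ over all tuples of distinct indices. It is unbiased by independence.

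To bound it, fix $S$. Let $w_j=2e^{\mathrm i\vartheta_j}$, where the $\vartheta_j$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\E w_j=1$ and $\E w_j^m=0$ for $m\geq2$. In the multilinear expansion of $F(N^{-1}\sum_jw_j\mathbf e_j)$, every term with a repeated index thus has mean zero. Hence
\begin{align*}
\hat f(S)=\frac{N^k(N-k)!}{N!}\,\E_wF(\hat P+H),\qquad
H=\frac1N\sum_j(w_j-1)\mathbf e_j,
\end{align*}
where $\hat P$ is the empirical distribution. The logarithm of the prefactor is at most $-N\int_0^{k/N}\log(1-t)\,dt\leq k^2/N$. Moreover, $\|H\|_1$ is at most the largest of the $4^{rn}$ signed sums of the real and imaginary parts of the entries of $H$. Each such sum consists of $N$ independent centered terms of modulus at most $6/N$. Hoeffding's lemma gives $\E_we^{\lambda\|H\|_1}\leq4^{rn}e^{18\lambda^2/N}$ for $\lambda\geq0$. Taking $\lambda=Ck$ and using \eqref{growth} completes the proof.
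\end{proof}

\begin{lemma}[From polynomials to mechanisms]\label{lem:realize}
There are $c_0,C_0>0$, depending only on $r$ and $n$, with the following property. Let $P\mapsto g_P\in\mathbb R^n$ be a polynomial map of degree at most $k<N$ with
\begin{align}
\|g_P\|_\infty\leq c_0e^{-C_0k^2/N}\quad\text{on }\cC.
\label{room}
\end{align}
Then there is an $N$-sample mechanism with outputs $u=\pm1$ such that, under every joint distribution $P$,
\begin{align*}
h_u(X)=u\bigl(\E[g_P(Y)|X]-\E g_P(Y)\bigr),\qquad
\chi^2(Y;U)=\Var(g_P(Y)).
\end{align*}
In particular, it is private if $\|A_Pg_P\|_X\leq\rho_-$ for all $P\in\cP$.
\end{lemma}
\begin{proof}
The centered map $\bar g_P(y)=g_P(y)-\sum_{x,y'}P(x,y')g_P(y')$ has degree at most $k+1\leq N$. Its supremum on $\cC$ is at most $1+2rn$ times that of $g_P$. Since $(k+1)^2/N\leq2k^2/N+2$, Lemma~\ref{lem:estimate} gives, for suitable $c_0$ and $C_0$, unbiased estimators $\hat g_S(y)\in[-1,1]$ of $\bar g_P(y)$. Set $K(u|y,S)=(1+u\hat g_S(y))/2$. The induced channel is $(1+u\bar g_P(y))/2$. Thus $U$ is uniform and $g_u=u\bar g_P$, which gives both identities.
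\end{proof}

To verify \eqref{room}, we will use the following consequence of \eqref{Lambda} and of $L\leq e^{L/2}$:
\begin{align}
\sqrt{\epsilon\Lambda}\leq\sqrt{1+e\epsilon N}\,e^{-L/4}.
\label{budget}
\end{align}
Note also that $1\leq L\leq N$, so $N\leq\Lambda\leq N^2$.

The next lemma shows that polynomials of degree $O(\sigma)$ can follow the least correlated direction of an unknown matrix, with nearly the optimal amplitude.

\begin{lemma}[Following the singular direction]\label{lem:steer}
Let $n=r$ and $\delta\in(0,1)$. There is $C'_\delta$ such that, for every odd $k$, there is a finite family of polynomial maps $g^\xi_P$, $\xi\in\Xi$, of degree at most $3k$, with the following properties. On $\cC$, we have $\|g^\xi_P\|\leq\pi k$ and $\|A_Pg^\xi_P\|_X\leq1$. At every $P\in\cP_\mu$ with $C'_\delta\sigma\leq k$,
\begin{align*}
\frac1{|\Xi|}\sum_{\xi\in\Xi}\Var(g^\xi_P(Y))\geq(1-\delta)\sigma^2.
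\end{align*}
\end{lemma}
\begin{proof}
Put $\gamma=\delta/7$ and $d=r-1=\dim\cH$. We first choose the lift perturbation, and then solve for a function of $Y$ that produces it.

\emph{1) A Lipschitz choice of direction.}
Let $\Xi$ be a list of $\lceil d/\gamma\rceil$ unit vectors in $\cH$, any $d$ of which are linearly independent. By compactness, there is $\theta\in(0,1)$ such that each unit vector $v$ satisfies $|\langle\xi,v\rangle_X|\geq\theta$ for all but at most $d-1$ members of $\Xi$. Fix an integer $q\geq1$ with $\theta^{1/q}\geq1-\gamma$.

For $P\in\cP_\mu$, define a positive semidefinite operator $M_P$ on $\cH$ by
\begin{align*}
\langle h,M_Ph\rangle_X=\sum_y\frac{\bigl(\sum_xP(x,y)h(x)\bigr)^2}{P_Y(y)}.
\end{align*}
By \eqref{pic}, $M_P\psi_i=s_i^2\psi_i$. For $\eta>0$ to be chosen, let
\begin{align*}
\Gamma_P=\frac{(M_P+\eta^2I)^{-1}}{\|(M_P+\eta^2I)^{-1}\|_\op},\qquad
h^\xi_P=\frac{\Gamma_P^q\xi}{\max\{\|\Gamma_P^q\xi\|_X,\theta\}}.
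\end{align*}
For unit $h$, the square root of $\langle h,M_Ph\rangle_X$ is the norm of a vector that is $C$-Lipschitz in $P\in\cP_\mu$. Since $t\mapsto\log(t^2+\eta^2)$ is $1/\eta$-Lipschitz, the quadratic forms of $M_P+\eta^2I$ and $M_Q+\eta^2I$ agree within a factor $e^\ell$, where $\ell=C\|P-Q\|/\eta$. The same holds for their inverses. Hence $\Gamma_Q\succeq e^{-2\ell}\Gamma_P$ and $\Gamma_P\succeq e^{-2\ell}\Gamma_Q$, so $\|\Gamma_P-\Gamma_Q\|_\op\leq2\ell$. Therefore $h^\xi_P$ is $Cq/(\theta\eta)$-Lipschitz and has norm at most one.

\emph{2) Polynomial approximation.}
Extend $h^\xi_P$ to $\cC$ by composing it with the nearest-point projection onto the convex set $\cP_\mu$. Choose $\eta=C''_\delta/k$, with $C''_\delta$ so large that (F3) gives an $\cH$-valued polynomial of degree at most $k$ within $\gamma/2$ of $h^\xi_P$. Dividing it by $1+\gamma/2$, we obtain a polynomial $\tilde h^\xi_P$ with
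\begin{align*}
\|\tilde h^\xi_P\|_X\leq1,\qquad\|\tilde h^\xi_P-h^\xi_P\|_X\leq\gamma\qquad\text{on }\cC.
\end{align*}

\emph{3) Polynomial inversion.}
Choose $\kappa\geq1$ with $\|A_P\|_\op\leq\kappa$ on $\cC$, and put $B=A_P/\kappa$. Define the polynomial $f$ by $f(x^2)=1-J_k(x)^2/k^2$. Since $f(0)=0$, $f_1(t)=f(t)/t$ is also a polynomial. For $|x|\leq1$,
\begin{align}
0\leq f(x^2)\leq1,\qquad1-f(x^2)\leq\frac1{k^2x^2},\qquad f(x^2)\leq\pi k|x|.
\label{filter}
\end{align}
The last bound follows from (F2), applied to $f(\sin^2\vartheta)$, and from $|\arcsin x|\leq\pi|x|/2$. Set
\begin{align*}
g^\xi_P=\kappa^{-1}B^*f_1(BB^*)\tilde h^\xi_P,
\qquad\text{so that}\qquad
A_Pg^\xi_P=f(BB^*)\tilde h^\xi_P.
\end{align*}
The degree is at most $3k$. Both bounds on $\cC$ follow from \eqref{filter} and the singular value decomposition of $B$.

\emph{4) Utility.}
Let $P\in\cP_\mu$ and $C'_\delta\sigma\leq k$. We have $(A_P^*h)(y)=\sum_xP(x,y)h(x)$, so $A_PA_P^*\succeq\mu M_P\succeq\mu\sigma^{-2}I$. For large $C'_\delta$, we get $\eta^2\sigma^2\leq\gamma$ and, by \eqref{filter}, $\|I-f(BB^*)\|_\op\leq\gamma$. Thus $\|A_Pg^\xi_P-h^\xi_P\|_X\leq2\gamma$.

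At least a fraction $1-\gamma$ of the vectors $\xi$ satisfy $|\langle\xi,\psi_d\rangle_X|\geq\theta$. Fix one, and let $m_j=\langle\xi,\Gamma_P^j\xi\rangle_X$. These are the moments of a probability measure on $[0,1]$. Since $\Gamma_P\psi_d=\psi_d$, we have $m_{2q}\geq\theta^2$. Jensen's inequality gives
\begin{align*}
\langle h^\xi_P,\Gamma_Ph^\xi_P\rangle_X=\frac{m_{2q+1}}{m_{2q}}\geq m_{2q}^{1/(2q)}\geq1-\gamma.
\end{align*}
Consequently,
$\|M_P^{-1/2}h^\xi_P\|_X^2\geq(1-\gamma)/(\sigma^{-2}+\eta^2)\geq(1-\gamma)^2\sigma^2$.
Because $n=r$, \eqref{pic} gives $\Var(g(Y))=\|M_P^{-1/2}A_Pg\|_X^2$ for every $g$. As $\|M_P^{-1/2}\|_\op=\sigma$, we obtain $\Var(g^\xi_P(Y))\geq(1-3\gamma)^2\sigma^2$. The average over $\Xi$ is at least $(1-7\gamma)\sigma^2$.
\end{proof}

When $\epsilon N$ is large, ordinary estimation is accurate enough. It only has to be made exactly private.

\begin{lemma}[Large samples]\label{lem:large}
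If $\epsilon N\geq C$, there is a private $N$-sample mechanism whose utility is at least $(1-C/\sqrt{\epsilon N})V(P,\epsilon)$ at every $P\in\cP_\mu$.
\end{lemma}
\begin{proof}
Let $Q\in\cP_\mu$, and write an optimal channel for $Q$ as $Q_U(u)(1+g_u(y))$. Here $\|g_u\|_\infty\leq1/\mu$, $\E_Qg_u(Y)=0$, and $A_Qg_u\in\cF_\epsilon$. For $w\in[0,1]$, consider the diluted channel $K^Q_w(u|y)=Q_U(u)(1+wg_u(y))$.

Take any $P\in\cP$ and put $\Delta=\|P-Q\|$. Under $P$, the lift perturbation of $K^Q_w$ is
$wA_Pg_u/(1+w\E_Pg_u(Y))$.
We have $|\E_Pg_u(Y)|\leq C\Delta$. By convexity and the definition of $\rho_-$, we also have $A_Pg_u\in(1+C\Delta/\rho_-)\cF_\epsilon$. Hence, with $a=C+C/\rho_-\asymp\epsilon^{-1/2}$,
\begin{align}
w(1+a\Delta)\leq1\quad\Longrightarrow\quad K^Q_w\text{ is feasible under }P.
\label{dilute}
\end{align}
Since $\Var_P(g)\geq\Var_Q(g)\min_yP_Y(y)/Q_Y(y)$ for every $g$, the utility of $K^Q_w$ under $P\in\cP_\mu$ is
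\begin{align}
\sum_uQ_U(u)\frac{w^2\Var_P(g_u(Y))}{1+w\E_Pg_u(Y)}\geq w^2(1-C\Delta)_+V(Q,\epsilon).
\label{diluteutility}
\end{align}
Exchanging $P$ and $Q$ and taking $w=1/(1+a\Delta)$ gives $V(Q,\epsilon)\geq(1-Ca\Delta)_+V(P,\epsilon)$.

Now split the sample into two halves, with empirical distributions $\hat P_1$ and $\hat P_2$. Then $\E\|\hat P_i-P\|\leq\nu\triangleq\lfloor N/2\rfloor^{-1/2}$, and $a\nu\leq1$ if $\epsilon N$ is large enough. Let $Q$ be the projection of $\hat P_1$ onto $\cP_\mu$. Release $Q$ and the output of $K^Q_w$, where
\begin{align*}
w=\bigl(1-a\nu-a\|\hat P_2-Q\|\bigr)_+.
\end{align*}
Given $Q$, the induced channel is $K^Q_{\bar w}$, where $\bar w=\E[w|Q]$. Since $w(1+a\|\hat P_2-Q\|)\leq1-a\nu$, the triangle inequality gives $\bar w(1+a\Delta)\leq1$ for every $P\in\cP$. By \eqref{dilute} and Remark~\ref{rem:mix}, the mechanism is private.

For $P\in\cP_\mu$, we have $1-\bar w\leq a(\Delta+2\nu)$ and $\E\Delta\leq\nu$. By \eqref{diluteutility} and the bound on $V(Q,\epsilon)$, the average utility is at least $(1-Ca\nu)V(P,\epsilon)$.
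\end{proof}

We turn to the converse. Fix $P\in\cP_\mu$ and a private $N$-sample mechanism $K$. Fix also functions $\phi$ and $\zeta$ with $\E\phi(Y)=0$, $\E\phi(Y)^2=1$, and $\E\zeta(U)^2\leq1$ under $P$. For a complex array $Q$ with marginals $P_X$ and $P_Y$, define
\begin{align*}
G(Q)\triangleq\sum_{S,y,u}Q^{\otimes N}(S)P_Y(y)K(u|y,S)\phi(y)\zeta(u).
\end{align*}
This is a polynomial of degree at most $N$. It equals $\E_Q[\phi(Y)\zeta(U)]$ when $Q$ is a distribution. Under $P$, the ratio $Q^{\otimes N}(S)/P^{\otimes N}(S)$ is independent of $Y$, and its squared modulus has mean at most $(1+\|Q-P\|^2/\mu)^N$. The Cauchy--Schwarz inequality gives
\begin{align}
|G(Q)|\leq\exp\Bigl(\frac{N\|Q-P\|^2}{2\mu}\Bigr).
\label{analytic}
\end{align}
When $Q$ is a distribution, the same bound holds for $\E_Q|\zeta(U)|$.

\begin{lemma}[Resolution limit]\label{lem:converse}
Let $Q\in\cP_{\mu/2}$ have $Y$-marginal $P_Y$ and satisfy $\|Q-P\|\leq N^{-1/2}$. Suppose that $\E_Q[\psi(X)|Y]=s\phi(Y)$ for some unit vector $\psi\in\cH$ and some $s\geq0$. Then
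\begin{align*}
|G(Q)|^2\leq C\epsilon\min\{s^{-2},\Lambda\}.
\end{align*}
\end{lemma}
\begin{proof}
Let $Q_z(x,y)=Q(x,y)+zP_X(x)P_Y(y)\psi(x)\phi(y)$ and $F(z)=(s+z)G(Q_z)$. For real $z$ with $|z|\leq\mu/2$, we have $Q_z\in\cP$, and the Markov chain gives $F(z)=\E_{Q_z}[\psi(X)\zeta(U)]$. Privacy under $Q_z$ gives $|\E_{Q_z}[\psi(X)|U]|\leq\rho_+$. Together with \eqref{analytic}, this yields
\begin{align}
|F(z)|&\leq C\sqrt\epsilon\,e^{Nz^2/\mu},&&z\in[-\mu/2,\mu/2],\label{real}\\
|F(z)|&\leq C(s+|z|)e^{N|z|^2/\mu},&&z\in\mathbb C.\label{complex}
\end{align}
If $\epsilon=0$, the polynomial $F$ vanishes identically, and so does $G(Q_z)$. Let $\epsilon>0$. Taking $z=0$ in \eqref{real} gives $s|G(Q)|\leq C\sqrt\epsilon$. Put $R=(\mu/2)\sqrt{L/N}\leq\mu/2$, so that $R/L=\mu/(2\sqrt\Lambda)$. If $s\geq R/(4L)$, we are done. Assume that $s<R/(4L)$.

We claim that $|F(z)|\leq\sqrt\epsilon\,e^{CL}$ for $|z|\leq R$. If $L=N$, this follows from \eqref{real} and (F1), since $F$ has degree at most $N+1$ and $NR^2/\mu\leq L$. Otherwise $e^L\geq1/(\epsilon N)$, so $R\leq\sqrt{\epsilon L}\,e^{L/2}$, and the claim follows from \eqref{complex}.

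Apply (F4) to $H(z)=F(z)e^{-Nz^2/\mu}$, with $m=C\sqrt\epsilon$ and $t=CL$. On the circle $|z|=R/(2L)$, we obtain $|H(z)|\leq C\sqrt\epsilon$, and hence $|F(z)|\leq C\sqrt\epsilon$. On the same circle, $|s+z|\geq R/(4L)$. Thus $|G(Q_z)|\leq C\sqrt{\epsilon\Lambda}$ there, and the maximum principle gives this bound at $z=0$.
\end{proof}

\begin{theorem}[Samples needed for the known-matrix optimum]\label{thm:main}
Let $n=r$. For every $\delta\in(0,1)$, there is $C_\delta$ such that the following hold for all $N\geq1$ and $0<\epsilon\leq1$.
\begin{itemize}
\item[(i)] There is one private $N$-sample mechanism that has utility at least $(1-\delta)V(P,\epsilon)$ at every $P\in\cP_\mu$ with
$\Lambda\geq C_\delta\min\{\sigma^2,1/\epsilon\}$.
\item[(ii)] For every $P\in\cP_\mu$,
\begin{align*}
V_N(P,\epsilon)\leq\frac{C\Lambda}{\min\{\sigma^2,1/\epsilon\}}\,V(P,\epsilon).
\end{align*}
\end{itemize}
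\end{theorem}
\begin{proof}
The proof has three steps.

\emph{1) The converse.}
As $\phi$ runs over an orthonormal basis of the centered functions of $Y$, Parseval's identity gives
\begin{align}
\chi^2(Y;U)=\sum_\phi\E\bigl[\E[\phi(Y)|U]^2\bigr].
\label{parseval}
\end{align}
Each nonzero term equals $G(P)^2$ when $\zeta$ is $\E[\phi(Y)|U]$ scaled to have second moment one. If $n\leq r$, the functions $\phi_i$ in \eqref{pic} form such a basis, and $\E[\psi_i(X)|Y]=s_i\phi_i(Y)$ with $s_i\geq1/\sigma$. Lemma~\ref{lem:converse} with $Q=P$ gives
\begin{align}
V_N(P,\epsilon)\leq C\epsilon\min\{\sigma^2,\Lambda\}\qquad(n\leq r,\ 0\leq\epsilon\leq1).
\label{upper}
\end{align}
Part (ii) follows from \eqref{upper} and Proposition~\ref{prop:known}.

\emph{2) Reduction to small budgets.}
By Lemma~\ref{lem:large}, there is $a=a_\delta$ such that (i) holds when $\epsilon N\geq a$. Suppose that $\epsilon N<a$. Then $\epsilon\Lambda\leq1+ea$ by \eqref{budget}. If $C_\delta>1+ea$, every $P$ covered by (i) must satisfy $\Lambda\geq C_\delta\sigma^2$. If there is no such $P$, release a constant. Otherwise, since $\sigma\geq1$, we have $\Lambda\geq C_\delta$ and $\epsilon\leq(1+ea)/C_\delta$. For large $C_\delta$, Proposition~\ref{prop:known} then gives $\rho_-^2\geq(1-\delta/2)\rho_+^2$.

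\emph{3) The mechanism.}
Let $k$ be the largest odd integer not exceeding $b\sqrt\Lambda$, where $b\leq1/4$ is a small number that depends on $\delta$ and is chosen before $C_\delta$. Take the maps of Lemma~\ref{lem:steer} for accuracy $\delta/2$, and multiply them by $\rho_-$. Their degree is at most $3k<N$, and $C_0(3k)^2/N\leq9C_0b^2L$. By \eqref{budget}, their supremum on $\cC$ is at most
\begin{align*}
Cb\sqrt{\epsilon\Lambda}\leq Cb\sqrt{1+ea}\,e^{-L/4}.
\end{align*}
Thus \eqref{room} holds for small $b$, and Lemma~\ref{lem:realize} turns each map into a private mechanism. Release a uniform $\xi\in\Xi$ and the output of the corresponding mechanism. For large $C_\delta$, every $P$ covered by (i) has $k\geq b\sqrt\Lambda/2\geq C'_{\delta/2}\sigma$. Its utility is therefore at least
\begin{align*}
(1-\delta/2)\rho_-^2\sigma^2\geq(1-\delta)\rho_+^2\sigma^2\geq(1-\delta)V(P,\epsilon),
\end{align*}
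which proves (i).
\end{proof}

\begin{corollary}\label{cor:samples}
Let $n=r$, $P\in\cP_\mu$, and $0<\epsilon\sigma^2\leq1$, and put
\begin{align*}
N^\star\triangleq\sigma+\frac{\sigma^2}{\log\bigl(e/(\epsilon\sigma^2)\bigr)}.
\end{align*}
For every $\delta\in(0,1)$, there are $c_\delta$ and $C_\delta$ with the following property. If $N\geq C_\delta N^\star$, the mechanism of Theorem~\ref{thm:main} has utility at least $(1-\delta)V(P,\epsilon)$. If $1\leq N\leq c_\delta N^\star$, then $V_N(P,\epsilon)\leq\delta V(P,\epsilon)$.
\end{corollary}
\begin{proof}
Regard $\Lambda$ as a function of real $N$. It is the minimum of $N^2$ and $N\log(e+1/(\epsilon N))$. Multiplying $N$ by $t\geq1$ multiplies each of these by a factor between $t/(1+\log t)$ and $t^2$. The first equals $\sigma^2$ at the first summand of $N^\star$, and the second is of order $\sigma^2$ at the second summand. Hence $\Lambda\asymp\sigma^2$ at $N=N^\star$, and both claims follow from Theorem~\ref{thm:main}.
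\end{proof}

\subsection{The constant in the high-privacy limit}
Suppose that the agent has a nominal distribution but does not trust it. The next result keeps the binary singular-vector channel of \cite{source} at the nominal distribution, with radius $\rho_-$, and makes it private everywhere else.

\begin{theorem}[The threshold $\pi\sigma/2$]\label{thm:pi}
Let $P\in\cP$ have a positive $Y$-marginal and $\sigma<\infty$. Put $\omega=(\max\phi_\star-\min\phi_\star)/2$.
\begin{itemize}
\item[(i)] If $N\geq\frac\pi2\omega\sigma+2$, then for all sufficiently small $\epsilon$ there is a private binary $N$-sample mechanism, tuned to $P$, with utility $\rho_-^2\sigma^2$ at $P$. Hence $V_N(P,\epsilon)/V(P,\epsilon)\to1$ as $\epsilon\to0$. For $\alpha=2$, $V_N(P,\epsilon)=V(P,\epsilon)$ for all sufficiently small $\epsilon$.
\item[(ii)] Let $P(x,y)=(1+xy/\sigma)/4$ on $\{\pm1\}^2$, so that $\omega=1$. If $(N+1)\arcsin(1/\sigma)\leq\pi/2$, then
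\begin{align}
V_N(P,\epsilon)\leq\rho_+^2\sigma^2\sin\bigl((N+1)\arcsin(1/\sigma)\bigr).
\label{sine}
\end{align}
In particular, $\limsup_{\epsilon\to0}V_N(P,\epsilon)/V(P,\epsilon)<1$ whenever $N\leq\frac\pi2\sigma-2$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), let $k$ be the least odd integer with $k\geq\pi\omega\sigma/2$, so $k\leq N$. Put $a=\sigma\sin(\pi/(2k))\leq1/\omega$. Keeping $\phi_\star$ fixed, define
\begin{align*}
t_Q=a\|A_Q\phi_\star\|_X,\qquad g_Q=\rho_-aJ_k(t_Q)\phi_\star.
\end{align*}
Since $J_k$ is even and $t_Q^2$ is quadratic in $Q$, the map $g_Q$ is a polynomial of degree at most $k-1<N$. For $Q\in\cP$, we have $\|A_Q\phi_\star\|_X^2\leq\Var_Q(\phi_\star(Y))\leq\omega^2$. Hence $t_Q\leq1$ and
\begin{align*}
\|A_Qg_Q\|_X=\rho_-|\sin(k\arcsin t_Q)|\leq\rho_-.
\end{align*}
Condition \eqref{room} holds for small $\epsilon$, because $\rho_-\to0$. At $Q=P$, we have $t_P=\sin(\pi/(2k))$, and so $g_P=\rho_-\sigma\phi_\star$. Lemma~\ref{lem:realize} and Proposition~\ref{prop:known} give (i).

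For (ii), fix a private mechanism and let $\zeta(u)=\E_P[Y|U=u]$. Since $\E_P[X|U]=\zeta(U)/\sigma$, privacy gives $|\zeta|\leq\rho_+\sigma$. For $z\in[-1,1]$, let $Q_z(x,y)=(1+zxy)/4$ and
\begin{align*}
F(z)=\E_{Q_z}[X\zeta(U)]=z\,\E_{Q_z}[Y\zeta(U)].
\end{align*}
This is a polynomial of degree at most $N+1$. It satisfies $F(0)=0$ and $F(1/\sigma)=\chi^2(Y;U)/\sigma$, where the utility is computed under $P$. Privacy under each $Q_z$ gives $|F|\leq\rho_+^2\sigma$ on $[-1,1]$, which settles the case $\epsilon=0$. For $\epsilon>0$, (F2) shows that $\arcsin\bigl(F(\sin\vartheta)/(\rho_+^2\sigma)\bigr)$ is $(N+1)$-Lipschitz in $\vartheta$. This proves \eqref{sine}.

Finally, $1/\sin\vartheta-1/\vartheta$ increases on $(0,\pi/2]$ to $1-2/\pi$. Therefore $\pi/(2\arcsin(1/\sigma))>\pi\sigma/2-1$, and the sine in \eqref{sine} is less than one when $N\leq\pi\sigma/2-2$. Since $V(P,\epsilon)\geq\rho_-^2\sigma^2$ for small $\epsilon$, the last claim follows.
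\end{proof}

\begin{remark}
If $P_Y$ is also known, privacy is needed only for distributions with that marginal. Then $\|A_Q\phi_\star\|_X\leq1$, and $\omega$ can be replaced by one in the proof. In that model, $\pi\sigma/2+2$ samples suffice as $\epsilon\to0$, whatever the alphabet sizes. All of our converses remain valid there, since they never vary $P_Y$.
\end{remark}

\begin{remark}\label{rem:reuse}
Fix $P$ and $N$ in Theorem~\ref{thm:pi}(i), so that $\|\hat g_S\|_\infty=O(\sqrt\epsilon)$. Suppose that the same $S$ is used for $m$ independent records, with independent coins, and that $m\sqrt\epsilon\to0$. Conditioning on all the other records and their releases multiplies the probability of each value of $S$ by $1+O(m\sqrt\epsilon)$. The mean of $\hat g_S$ thus changes by $O(m\epsilon)=o(\rho_-)$. Each record therefore keeps $\alpha$-lift at most $e^{(1+o(1))\epsilon}$, even against an adversary who has this side information.
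\end{remark}

\subsection{A numerical example}
\begin{example}[Three reference samples]
Let $X$ be uniform on $\{\pm1\}$, and let $Y\in\{\pm1\}$ be the output of an unknown, possibly asymmetric, channel. Here $\cF_\epsilon$ is a symmetric interval, so $\rho_-=\rho_+=\rho$ for every $\alpha$. Assume that $\rho\leq1/14$; for $\alpha=2$, this holds when $\epsilon\leq0.0025$. Release $u=\pm1$ with probability
\begin{align*}
\tfrac12\bigl(1+u\rho\,(3-4X_1Y_1X_2Y_2)(Y-Y_3)\bigr).
\end{align*}
With $z=\E[XY]$, averaging over the three samples gives
\begin{align*}
h_u(x)=u\rho\,(3z-4z^3)x,\qquad\chi^2(Y;U)=\rho^2(3-4z^2)^2\Var(Y).
\end{align*}
Since $|3z-4z^3|\leq1$ on $[-1,1]$, the mechanism is private. For the symmetric channel with crossover probability $1/4$, we have $z=1/2$ and $\sigma=2$. The utility is then $4\rho^2$, which is exactly the known-matrix optimum. A mechanism without samples must also be feasible when $Y=X$, so its utility is at most $\rho^2$.
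\end{example}

\subsection{General leakage matrices}
We now drop the assumption $n=r$. When $n>r$, the leakage matrix has a null space, which contributes a second term. Define
\begin{align*}
\Pi_N\triangleq
\begin{cases}
\prod_{i=1}^{r-1}\min\{1,Ns_i^2\},&n>r,\\
0,&n\leq r.
\end{cases}
\end{align*}

\begin{theorem}\label{thm:general}
For all $N>r$, $0\leq\epsilon\leq1$, and $P\in\cP_\mu$,
\begin{align}
V_N(P,\epsilon)\asymp\min\bigl\{1,\ \epsilon\min\{\sigma^2,\Lambda\}+\Pi_N\bigr\}.
\label{law}
\end{align}
One mechanism attains this order at every $P\in\cP_\mu$. It depends only on $(r,n,\alpha,N,\epsilon)$, and it meets the $\alpha$-lift constraint under every joint distribution, whatever its $X$-marginal.
\end{theorem}
\begin{proof}
We prove the converse and then give one mechanism for each term.

\emph{1) The converse.}
We always have $V_N\leq n-1$. For $n\leq r$, the rest is \eqref{upper}. Let $n>r$, and let $\mathcal I$ be the set of indices $i\leq r-1$ with $s_i\leq\mu/(2r\sqrt N)$. Then $\Pi_N\asymp\prod_{i\in\mathcal I}Ns_i^2$, so we may assume that $\mathcal I$ is nonempty.

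Fix a private mechanism and functions $\phi,\zeta$ as in the definition of $G$. For $z\in\mathbb C^{\mathcal I}$, let $P(z)$ be \eqref{pic} with $s_i$ replaced by $z_i$ for $i\in\mathcal I$. By \eqref{analytic}, $|G(P(z))|\leq C$ when all $|z_i|\leq2/\sqrt N$. Cauchy's estimate bounds the mixed derivative, taken once in each $z_i$, by $CN^{|\mathcal I|/2}$ on the box $\prod_{i\in\mathcal I}[0,s_i]$. The integral of this derivative over the box is the alternating sum of $G(P(z))$ over its vertices.

One vertex gives $P$. Every other vertex gives some $Q\in\cP_{\mu/2}$ with $\|Q-P\|\leq N^{-1/2}$ and $\E_Q[\psi_i(X)|Y]=0$ for some $i$. Lemma~\ref{lem:converse} applies to it with $s=0$. Hence
\begin{align*}
|G(P)|\leq C\sqrt{\epsilon\Lambda}+C\prod_{i\in\mathcal I}\sqrt N s_i.
\end{align*}
Since $\sigma=\infty$, \eqref{parseval} gives the upper bound in \eqref{law}.

\emph{2) A scalar polynomial.}
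For $k\geq1$, define $p_k$ by $p_k(x^2)=\sum_jJ_j(x)^2/j^2$, where the sum runs over odd $j\leq k$. Its degree in $x$ is at most $2k-2$. On $[-1,1]$, the $j$th term is at most $\min\{1,(jx)^{-2}\}$, and it is at least $4/\pi^2$ when $j|x|\leq1$. Therefore, with absolute constants,
\begin{align}
p_k(x^2)\asymp\min\{k,1/|x|\},\qquad|x|\leq1.
\label{pk}
\end{align}
Put $\bar P=P/(2\sqrt{rn})$, so that $\|\bar P\|_\op\leq1$ on $\cC$. Below, $c_1$ is a small constant that depends only on $(r,n,\alpha)$.

\emph{3) The term that uses the budget.}
Let $\epsilon>0$. If $N>\lceil(r+1)/\epsilon\rceil$, keep only that many samples. This leaves $\epsilon\Lambda\geq1$, so it does not change the right side of \eqref{law}. We may thus assume that $\epsilon N\leq r+2$. Put $b=\min\{1/(4r),(32C_0)^{-1/2}\}$ and $k=\lceil b\sqrt\Lambda\rceil$. For each standard basis vector $\mathbf e_y$ of $\mathbb R^n$, let
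\begin{align*}
g^y_P=c_1\sqrt\epsilon\,\Bigl(\prod_x\sum_{y'}P(x,y')\Bigr)T_P\mathbf e_y,\qquad T_P=p_k(\bar P^{\mathsf T}\bar P).
\end{align*}
The degree is at most $m=r+2k-2$. If $k=1$, then $m=r<N$. If $k>1$, then $N>4r$ and $m\leq N/2$. In both cases $C_0m^2/N\leq2C_0r+L/4$. By \eqref{pk} and \eqref{budget}, condition \eqref{room} holds for small $c_1$.

By \eqref{pk}, $\|\bar PT_P\|_\op$ is bounded by an absolute constant. The product in $g^y_P$ is at most the probability of any one value of $X$. So, under every joint distribution, $|\E[g^y_P(Y)|X]|$ is at most $c_1\sqrt\epsilon$ times a constant depending on $r$ and $n$. The same is then true of $\|h_u\|_\infty$ in Lemma~\ref{lem:realize}. For small $c_1$, Taylor's theorem gives $\E(1+h_u(X))^\alpha\leq1+\alpha\epsilon$. The constraint therefore holds under every joint distribution.

Let $P\in\cP_\mu$ and $v(y)=P_Y(y)\phi_\star(y)$. Then $\langle v,\phi_\star\rangle=1$, and $\Var(g(Y))\geq\langle v,g\rangle^2$ for every $g$. Since $T_P$ is symmetric and positive definite, the Cauchy--Schwarz inequality gives
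\begin{align*}
\sum_y\Var(g^y_P(Y))\geq c\epsilon\|T_Pv\|^2\geq\frac{c\epsilon}{\|T_P^{-1}\phi_\star\|^2}.
\end{align*}
By \eqref{pk} and $\|P\phi_\star\|\leq1/\sigma$,
\begin{align*}
\|T_P^{-1}\phi_\star\|^2\leq C\bigl(k^{-2}\|\phi_\star\|^2+\|P\phi_\star\|^2\bigr)\leq C(\Lambda^{-1}+\sigma^{-2}).
\end{align*}
Choosing the index $y$ uniformly and releasing it thus gives utility at least $c\epsilon\min\{\sigma^2,\Lambda\}$.

\emph{4) The null-space term.}
Let $n>r$, and use all $N$ samples. For each set $\mathcal T$ of $r+1$ columns, let $w^{\mathcal T}_P\in\mathbb R^n$ be supported on $\mathcal T$, with entries the $r\times r$ minors of those columns, taken with alternating signs. Laplace expansion gives $Pw^{\mathcal T}_P=0$. The Cauchy--Binet formula gives $\sum_{\mathcal T}\|w^{\mathcal T}_P\|^2=(n-r)\det(PP^{\mathsf T})$. With $k=\max\{1,\lfloor\sqrt N/(2r)\rfloor\}$, set
\begin{align*}
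g^{\mathcal T}_P=c_1\det\bigl(p_k(\bar P\bar P^{\mathsf T})\bigr)w^{\mathcal T}_P.
\end{align*}
The degree is at most $m=r(2k-1)\leq\max\{r,\sqrt N\}<N$, and $m^2/N\leq r$. If $\tau_1,\dots,\tau_r$ are the singular values of $P$, then \eqref{pk} gives, throughout $\cC$,
\begin{align}
\sum_{\mathcal T}\|g^{\mathcal T}_P\|^2\asymp c_1^2\prod_{i=1}^r\min\{1,N\tau_i^2\},
\label{minors}
\end{align}
with constants that depend only on $r$ and $n$. Hence \eqref{room} holds for small $c_1$. Since $Pg^{\mathcal T}_P=0$, the output of Lemma~\ref{lem:realize} is independent of $X$ under every joint distribution.

For $P\in\cP_\mu$, the function $g^{\mathcal T}_P$ is centered, so its variance is at least $\mu\|g^{\mathcal T}_P\|^2$. Dividing $P(x,y)$ by $\sqrt{P_X(x)P_Y(y)}$ changes each singular value by a bounded factor, and by \eqref{pic} the resulting singular values are $1,s_1,\dots,s_{r-1}$. By \eqref{minors}, choosing $\mathcal T$ uniformly and releasing it gives utility at least $c\Pi_N$.

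Finally, choose between the mechanisms of Steps 3 and 4 by a fair public coin, using a constant release for a step that does not apply. Remark~\ref{rem:mix} gives the lower bound in \eqref{law}.
\end{proof}

\section{Conclusion}
We studied $\alpha$-lift privacy with $\chi^2$-utility when a secret reference sample replaces knowledge of the leakage matrix. For fixed alphabets, budgets at most one, and distributions bounded away from zero, we found the order of the optimal utility for every matrix and every $N>|\mathcal X|$. For square matrices and positive budgets, we found the order of the sample size at which the known-matrix optimum is nearly attained. In the high-privacy limit, this size is linear in $\sigma$, whereas certifying a learned channel requires a quadratic number of samples. For a binary symmetric source and tuned mechanisms, the linear coefficient is $\pi/2$. We have not optimized the dependence of the constants on the alphabet sizes, and we make no claim about running time for large alphabets. The best trade-off when one sample serves many releases at a fixed budget also remains open.

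\end{document}
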